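\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem,float}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Viol}{Viol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Velocity Methods for Constrained Variational Inequalities:\\
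The Exact Gap Rate, Vanishing Violation, and Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The primal methods of Zhang et al.\ \cite{Zhang} and Yao et al.\ \cite{Yao} for monotone variational inequalities with smooth convex constraints use one vector per query. This vector is the velocity that solves a quadratic program over the linearized active and violated constraints. We determine the best weak gap that a deterministic method can guarantee from such velocities alone. The operator is $L$-Lipschitz and the feasible set lies within distance $D$ of a possibly infeasible starting point. No constraint qualification is assumed, and the dimension and the number of constraints are unrestricted. After $T$ queries the minimax gap is
\[
\Bigl(\frac{e}{2\pi}+o(1)\Bigr)\frac{LD^2\ln T}{T}.
\]
The extragradient rate $\cO(1/T)$ is therefore unattainable in this class. The upper bound comes from a method with power-law memory, and a variant of it also has constraint violation $\widetilde{\cO}(T^{-1/2})$. The lower bound comes from the discrete Hilbert transform. Its order persists for a feasible starting point if the method stays in a fixed ball and queries only nonnegative combinations of earlier velocities. We also show that the worst-case violation of the averaged constant-stepsize primal extragradient method does not tend to zero, using instances that depend on the horizon.
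\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; functional constraints; primal methods; oracle complexity; Hilbert transform; fractional differences.

\noindent\textbf{Mathematics Subject Classification.} 90C33, 65K15, 90C60, 68Q25.

\section{Introduction}\label{sec:intro}

Convex programs, saddle-point problems and many equilibrium models can be written as monotone variational inequalities \cite{FP}. Given a monotone operator $F$ and a set $\cC=\{x\in\R^d\mid g_i(x)\le0,\ i\in[m]\}$ described by convex functions, the task in weak form is to find $x^*\in\cC$ with
\[
\ip{F(u)}{x^*-u}\le0,\qquad\forall u\in\cC .
\]
An approximate solution $x$ is judged by its gap and its violation,
\[
\Gap(x)=\sup_{u\in\cC}\ip{F(u)}{x-u},\qquad
\Viol(x)=\max\{0,g_1(x),\dots,g_m(x)\}.
\]

\paragraph{Historical context.} If $F$ is Lipschitz and projection onto $\cC$ is available, the extragradient method \cite{Korpelevich} has gap $\cO(1/T)$ after averaging \cite{Nemirovski}. This order is optimal \cite{OX}.

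\paragraph{Primal-dual methods.} Boob, Deng and Khalafi \cite{BDK} obtain gap and violation $\cO(1/T)$ without projecting onto $\cC$. Wu, Luo and Ouyang \cite{WLO} keep this operator complexity with fewer constraint gradients. Both papers evaluate $F$ and the constraints separately, and both assume that Lagrange multipliers exist.

\paragraph{Primal methods.} Muehlebach and Jordan \cite{MJ} proposed to constrain the velocity of an iteration instead of its position; see \cite{AC} for related flows. Zhang, He and Muehlebach \cite{Zhang} carried this idea to variational inequalities. Their constrained gradient method (CGM) has gap and violation $\cO(T^{-1/2})$ with no constraint qualification. Yao, Jolaoso, Shehu and Yao \cite{Yao} apply the extragradient scheme to the velocity field of CGM. Under a uniform linear independence condition (LICQ) they state a gap of $\cO(1/T)$, together with a violation bound that does not vanish. They ask whether the violation of the averaged iterate admits a lower bound.

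In both \cite{Zhang} and \cite{Yao}, the operator and the constraints enter the updates only through the velocity. We ask how small a gap can be guaranteed from velocities. The known bounds leave room between $1/T$ and $T^{-1/2}$, because the analysis in \cite{Yao} needs a Lipschitz velocity field and the field is in fact discontinuous (Remark~\ref{rem:yao}). Table~\ref{tab:comparison} places our answer next to the earlier results.

\begin{table}[htbp]
\centering\small
\caption{Guarantees after $T$ velocity queries for a monotone operator.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Aspect} & \textbf{Zhang et al.\ \cite{Zhang}} & \textbf{Yao et al.\ \cite{Yao}} & \textbf{This paper}\\
\midrule
Operator & bounded & Lipschitz & Lipschitz\\
Qualification & none & uniform LICQ & none\\
Gap & $\cO(T^{-1/2})$ & $\cO(1/T)$; see Remark~\ref{rem:yao} & $(\frac{e}{2\pi}+o(1))LD^2\frac{\ln T}{T}$\\
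Violation & $\cO(T^{-1/2})$ & $\cO(1)$ & $\widetilde{\cO}(T^{-1/2})$\\
Gap lower bound & --- & $\Omega(1/T)$ & $(\frac{e}{2\pi}-o(1))LD^2\frac{\ln T}{T}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Throughout, methods are deterministic, quadratic programs are solved exactly, no constraint qualification is assumed, and $d$ and $m$ are unrestricted.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item A method with one query per iteration has gap at most $(\frac e{2\pi}+o(1))LD^2\ln T/T$ (Theorem~\ref{thm:upper}). A variant has the same gap and violation $\widetilde{\cO}(T^{-1/2})$ (Theorem~\ref{thm:feas}).
\item No velocity method has a smaller leading term, even if it chooses the query points and the polytope parameter $\alpha$ adaptively and ignores feasibility (Theorem~\ref{thm:lower}). Here the starting point need not be feasible.
\item For a feasible start, the order $\ln T/T$ is still necessary for methods that stay in a fixed ball and query nonnegative combinations of earlier velocities (Theorem~\ref{thm:forward}).
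\item For the primal extragradient method with constant stepsize $\eta\le1/(4\alpha)$, the worst-case violation of the average is bounded below independently of $T$ (Theorem~\ref{thm:floor}). The instance depends on $T$. This answers the question of \cite{Yao} in its finite-horizon form.
\end{enumerate}

Several ingredients are classical. The weights of our method are the Gr\"unwald--Letnikov weights of a fractional difference \cite{Lubich}, and its small pull towards the starting point is Halpern's anchor \cite{Halpern}. The analysis is a multiplier argument in the style of Zames and Falb \cite{ZF}; see \cite{ZBLG} for related arguments on monotone problems. The lower bound uses a resisting oracle \cite{NY} and the Wiener--Hopf factorization of a symbol with jumps \cite{BS}. Its logarithm is the one familiar from the triangular truncation of Hilbert's matrix \cite{KP}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:start} treats feasible starting points. Section~\ref{sec:conclusion} lists open questions.

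\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean and $[m]=\{1,\dots,m\}$. The starting point is the origin. The constants $L,D,L_g,\ell_g$ are positive.

\begin{assumption}\label{ass:F}
The operator $F:\R^d\to\R^d$ is monotone and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:g}
Every $g_i$ is convex and $L_g$-Lipschitz, with $\ell_g$-Lipschitz gradient. Moreover $\emptyset\ne\cC\subseteq B(0,D)$.
\end{assumption}

An \emph{instance} is a problem satisfying both assumptions. Our hard instances also satisfy the curvature condition of \cite[Assumption~2.2]{Yao}, since one of their constraints has a continuous, positive definite Hessian.

\paragraph{The velocity oracle.} For $y\in\R^d$ and $\alpha\ge0$, put
\begin{align*}
\mathcal V_\alpha(y)&=\{v\mid \alpha g_i(y)+\ip{\nabla g_i(y)}{v}\le0\ \text{ for all $i$ with } g_i(y)\ge0\},\\
v_\alpha(y)&=\argmin_{v\in\mathcal V_\alpha(y)}\tfrac12\|v+F(y)\|^2 .
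\end{align*}

\begin{definition}
A \emph{velocity method} knows $d,T,L,D,L_g,\ell_g$. For $t=1,\dots,T$ it chooses $y_t\in\R^d$ and $\alpha_t\ge0$, and it receives $v_t=v_{\alpha_t}(y_t)$. It then outputs a point $\hat x$. Each choice is an arbitrary deterministic function of the earlier answers.
\end{definition}

With fixed parameters and exact subproblems, CGM and the deterministic algorithms of \cite{Yao} are velocity methods. The norm safeguard of \cite{Yao} plays no role, because it is inactive at the exact solution \cite[Lemma~2.5]{Yao}. Our class is smaller than the primal QP class of \cite[Section~5]{Yao}, whose members may also read $F(y)$ and $\nabla g_i(y)$.

\begin{lemma}[Basic inequalities]\label{lem:basic}
Let $\alpha>0$, $v=v_\alpha(y)$ and $p=y+v/\alpha$. Then
\begin{align}
\ip{F(y)+v}{p-u}&\le0\qquad\forall u\in\cC,\label{eq:cut}\\
\Viol(p)&\le L_g\|p-y\|+\tfrac{\ell_g}2\|p-y\|^2.\label{eq:viol}
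\end{align}
\end{lemma}

\begin{proof}
By convexity, $\alpha(u-y)\in\mathcal V_\alpha(y)$. Optimality of $v$ gives $\ip{F(y)+v}{v-\alpha(u-y)}\le0$, which is \eqref{eq:cut}. If $g_i(y)<0$, then $g_i(p)\le L_g\|p-y\|$. Otherwise the linearization of $g_i$ at $y$ is nonpositive at $p$, so $g_i(p)\le\frac{\ell_g}2\|p-y\|^2$.
\end{proof}

\begin{remark}\label{rem:yao}
The $\cO(1/T)$ bound of \cite[Section~4]{Yao} rests on \cite[Lemma~4.1]{Yao}, which asserts that $v_\alpha$ is locally Lipschitz. That lemma fails for $d=1$, $F\equiv-1$ and $g(x)=\sqrt{1+x^2}-\sqrt2$. Its hypotheses hold, but $v_\alpha=1$ on $(-1,1)$ and $v_\alpha(1)=0$.

Our lower bounds do not impose the uniform LICQ of \cite{Yao}, and we do not decide whether $\cO(1/T)$ is attainable under it. The condition is restrictive. Suppose that $\{g_1\le0\}$ lies in the safeguard ball and that $g_2\ge0$ somewhere on it. Then $g_2$ has a maximizer over this set at which $g_1=0$. Both constraints enter the polytope there, and their gradients are dependent by the Fritz John conditions. So the condition excludes two balls inside the safeguard whose boundaries cross.
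\end{remark}

\section{Lipschitz Monotone Operators: A Method with Power-Law Memory}\label{sec:upper}

Fix a horizon $N\ge2$ and set
\begin{gather*}
s=\frac1{\ln(N+1)},\qquad b=1-s,\qquad \sigma=(1-s)\tan\frac{\pi s}2,\qquad
\kappa=\frac{s^{2s}}2\Bigl(1-\sin\frac{\pi s}2\Bigr),\\
\alpha=\frac L\sigma,\qquad \gamma=\frac1{\alpha(1-\kappa+2\sigma)},\qquad a=\frac{e\sqrt s}{N+1}.
\end{gather*}
Then $0<a<1$ and $0<\kappa<\frac12$. As $N\to\infty$, we have $\sigma\sim\pi/(2\ln N)$ and $\kappa\to\frac12$. Define weights $\omega_j$ by
\[
(1-\zeta)^b=1-\sum_{j\ge1}\omega_j\zeta^j .
\]
They are positive and sum to one.

\begin{algorithm}[H]
\caption{Velocity method with power-law memory}
\label{alg:main}
\begin{algorithmic}[1]
\Require $L>0$, $N\ge2$
\For{$t=1,\dots,N$}
\State $y_t=(1-a)\sum_{j=1}^{t-1}\omega_j\xi_{t-j}$
\State $v_t=v_\alpha(y_t)$
\State $\xi_t=y_t+\gamma v_t$ and $p_t=y_t+v_t/\alpha$
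\EndFor
\State \Return $\bar p=\frac1N\sum_{t=1}^Np_t$ and $E=\frac1N\sum_{t=1}^N\|p_t-y_t\|^2$
\end{algorithmic}
\end{algorithm}

The analysis uses no regularity of the velocity field. It rests on the following inequality for fractional differences.

\begin{lemma}[Sector inequality]\label{lem:sector}
Let $G:\R^d\to\R^d$ be monotone and $\sigma$-Lipschitz, with $G(0)=0$. Let $(P_t)_{t\in\Z}$ be square-summable, and let $U_t=P_t-\sum_{j\ge1}\omega_jP_{t-j}$. Then
\[
\sum_{t\in\Z}\ip{U_t}{P_t+G(P_t)}\ge\kappa\sum_{t\in\Z}\|U_t\|^2 .
\]
\end{lemma}

\begin{proof}
Write $G_t=G(P_t)$ and $\hat P(\theta)=\sum_tP_te^{it\theta}$. Let $\int$ denote the mean over $\theta\in(-\pi,\pi)$. Then $\hat U=Z\hat P$ with $Z=(1-e^{i\theta})^b$. With $\phi=(\pi-|\theta|)/2$,
\[
|Z|=(2\cos\phi)^b,\qquad \operatorname{Re}Z=|Z|\cos(b\phi),\qquad |\operatorname{Im}Z|\le|Z|\sin\tfrac{\pi b}2 .
\]
Split the map $P\mapsto U$ into its symmetric and antisymmetric parts. The contribution of the symmetric part to $\sum_t\ip{U_t}{G_t}$ is
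\[
\tfrac12\sum_j\omega_j\sum_t\ip{P_t-P_{t-j}}{G_t-G_{t-j}}\ge0 .
\]
By Cauchy--Schwarz, the contribution of the antisymmetric part has absolute value at most
\[
\sin\tfrac{\pi b}2\,\Bigl(\int|Z|\,\|\hat P\|^2\Bigr)^{1/2}\Bigl(\int|Z|\,\|\hat G\|^2\Bigr)^{1/2}.
\]
By the binomial series, $|Z|=2^{b/2}(1-\cos\theta)^{b/2}$ is a nonnegative combination of the functions $1-\cos^k\theta$. Each of these is a nonnegative combination of the functions $|1-e^{ij\theta}|^2$. Since $\|G_t-G_{t-j}\|\le\sigma\|P_t-P_{t-j}\|$, it follows that $\int|Z|\|\hat G\|^2\le\sigma^2\int|Z|\|\hat P\|^2$. Hence
\[
\sum_t\ip{U_t}{P_t+G_t}\ge\int\bigl(\cos(b\phi)-\sigma\sin\tfrac{\pi b}2\bigr)|Z|\,\|\hat P\|^2 .
\]

It remains to bound the bracket below by $\kappa|Z|$. Put $\nu=1-\cos\frac{\pi b}2=1-\sin\frac{\pi s}2$. The ratio $\sin(b\phi/2)/\sin(\phi/2)$ increases on $(0,\pi/2]$, because $x\cot x$ decreases. Therefore $1-\cos(b\phi)\le\nu(1-\cos\phi)$. Also $\cos\frac{\pi b}2-\sigma\sin\frac{\pi b}2=s\sin\frac{\pi s}2\ge s^2$. Thus
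\[
\cos(b\phi)-\sigma\sin\tfrac{\pi b}2\ \ge\ s^2+\nu\cos\phi\ \ge\ s^{2s}(\nu\cos\phi)^b\ =\ s^{2s}(\nu/2)^b|Z|\ \ge\ \kappa|Z| .\qedhere
\]
\end{proof}

\begin{theorem}[Gap bound]\label{thm:upper}
Let Assumptions~\ref{ass:F} and \ref{ass:g} hold, and let $N$ exceed an absolute constant. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:run}
\Gap(\bar p)\le L(\Delta_N-E),\qquad \Viol(\bar p)\le L_g\sqrt E+\tfrac{\ell_g}2E .
\end{equation}
Here $\Delta_N=(\frac e{2\pi}+o(1))D^2\ln N/N$, and the $o(1)$ term depends only on $N$.
\end{theorem}

\begin{proof}
The violation bound follows from \eqref{eq:viol} and Jensen's inequality. For the gap, fix $u\in\cC$ and put $G(x)=(F(u+x)-F(u))/\alpha$. This map satisfies the hypotheses of Lemma~\ref{lem:sector}. Let $\lambda=N/(N+1)$, so that $(1-\lambda)^{b-1}=e$. Define
\[
P_t=\begin{cases}-\lambda^{|t|}u,&t\le0,\\ \xi_t-u,&1\le t\le N,\\ 0,&t>N,\end{cases}
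\qquad Q_t=P_t+G(P_t),
\]
and let $U_t$ be as in the lemma.

\paragraph{One step.} By \eqref{eq:cut} and $\ip{G(y_t-u)}{y_t-u}\ge0$,
\[
\ip{F(u)}{p_t-u}\le-\ip{v_t}{y_t-u+G(y_t-u)}-\|v_t\|^2/\alpha .
\]
We have $y_t-u=P_t-\gamma v_t$, and $x\mapsto x+G(x)$ is $(1+\sigma)$-Lipschitz. Since $1+\sigma-1/(\alpha\gamma)=\kappa-\sigma$, we obtain
\begin{equation}\label{eq:step}
\gamma\ip{F(u)}{p_t-u}+\sigma\|\gamma v_t\|^2\le\Phi_t(\gamma v_t),\qquad
\Phi_t(x):=\kappa\|x\|^2-\ip x{Q_t}.
\end{equation}

\paragraph{Splitting the velocity.} Put $r_t=\sum_{j\ge t}\omega_j(1-\lambda^{j-t})$. For $1\le t\le N$, the definition of $P$ gives $\xi_t-\sum_{j<t}\omega_j\xi_{t-j}=U_t+r_tu$. Hence
\[
\gamma v_t=\xi_t-y_t=(1-a)U_t+a(P_t+\vartheta_tu),\qquad \vartheta_t=1+(1-a)r_t/a .
\]
Using $\kappa\le\frac12$ and $\ip{G(P_t)}{P_t}\ge0$, we find
\[
\Phi_t(P_t+\vartheta_tu)\le\tfrac12\bigl(\vartheta_t^2D^2-\|P_t\|^2\bigr)+\sigma\vartheta_tD\|P_t\|\le\tfrac12(1+\sigma^2)\vartheta_t^2D^2 .
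\]
Convexity of $\Phi_t$ then yields
\begin{equation}\label{eq:split}
\Phi_t(\gamma v_t)\le(1-a)\Phi_t(U_t)+(1+\sigma^2)(a+r_t^2/a)D^2 .
\end{equation}

\paragraph{Summation.} For $t>N$ we have $Q_t=0$, and for $t\le0$ we have $U_t=(1-\lambda)^bP_t$. Lemma~\ref{lem:sector} therefore gives
\[
\sum_{t=1}^N\Phi_t(U_t)\le\sum_{t\le0}\ip{U_t}{Q_t}\le\frac{(1+\sigma)(1-\lambda)^bD^2}{1-\lambda^2}=\frac{e(1+\sigma)}{1+\lambda}D^2 .
\]
Next, $0\le r_t\le(1-\lambda)^b=a/\sqrt s$, and
\[
\sum_{t\ge1}\lambda^tr_t=\sum_{j\ge1}\omega_j\Bigl(\frac{\lambda(1-\lambda^j)}{1-\lambda}-j\lambda^j\Bigr)=\lambda(1-b)(1-\lambda)^{b-1}\le es .
\]
Since $\lambda^N\ge1/e$, we get $\sum_{t=1}^N(a+r_t^2/a)\le(e+e^2)\sqrt s\le11\sqrt s$. Sum \eqref{eq:step} and \eqref{eq:split} over $t$ and divide by $\gamma N$. The result is
\[
\ip{F(u)}{\bar p-u}+L\alpha\gamma E\le L\Delta_N,\qquad
\Delta_N:=\frac{(1-\kappa+2\sigma)D^2}{\sigma N}\Bigl(\frac{e(1+\sigma)}{1+\lambda}+11(1+\sigma^2)\sqrt s\Bigr).
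\]
For large $N$ we have $1\le\alpha\gamma\le2$, which proves \eqref{eq:run}. Finally,
$\Delta_N\sim\frac12\cdot\frac{2\ln N}{\pi N}\cdot\frac e2\,D^2$.
\end{proof}

By \eqref{eq:run}, a run that is far from feasible has a negative gap. We spend this surplus on runs with shorter steps.

\begin{theorem}[Vanishing violation]\label{thm:feas}
There are an absolute constant $T_0$ and a velocity method with the following property. Let Assumptions~\ref{ass:F} and \ref{ass:g} hold, let $L_F=\max_{\|x\|\le D}\|F(x)\|$, and let $T\ge\max\{T_0,L_F/(LD)\}$. After at most $T$ queries,
\[
\Gap(\hat x)\le\Bigl(\frac e{2\pi}+o(1)\Bigr)\frac{LD^2\ln T}T,\qquad
\Viol(\hat x)=\cO\Bigl(L_gD\sqrt{\frac{\ln^3T}T}+\ell_gD^2\frac{\ln^3T}T\Bigr),
\]
uniformly over the instances.
\end{theorem}

\begin{proof}
Let $J=\lceil3\log_2T\rceil$. Put $N_0=\lfloor T-T/\ln T\rfloor$, and $N_k=\lfloor T/(J\ln T)\rfloor$ for $1\le k\le J$. These horizons sum to at most $T$. For $k=0,1,\dots$, run Algorithm~\ref{alg:main} with horizon $N_k$ and Lipschitz constant $2^kL$. Call its output $(\bar p_k,E_k)$. Stop at the first $k$ with $E_k\le2\Delta_{N_k}$.

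\paragraph{Termination.} If run $k$ fails the test, then \eqref{eq:run} gives
\begin{equation}\label{eq:surplus}
\Gap(\bar p_k)\le-2^{k-1}LE_k .
\end{equation}
In that run, induction gives $\|\xi_t\|\le\gamma\sum_{j\le t}\|v_j\|$. Since $\alpha\gamma\le2$, it follows that $\|\bar p_k\|\le2T\sqrt{E_k}$. Thus $\Gap(\bar p_k)\ge-L_F(2T\sqrt{E_k}+D)$. For large $T$ we have $E_k>2\Delta_{N_k}\ge2D^2/T$, and so
\[
2^kL\le4L_FT^{3/2}/D\le4LT^{5/2}<2^JL .
\]
Hence some run with $k\le J$ passes the test.

\paragraph{Output.} If $k=0$, output $\bar p_0$ and apply \eqref{eq:run}. Otherwise output
\[
\hat x=\theta\bar p_{k-1}+(1-\theta)\bar p_k,\qquad \theta=\frac{4\Delta_{N_k}}{4\Delta_{N_k}+E_{k-1}} .
\]
By convexity, \eqref{eq:run} and \eqref{eq:surplus},
\[
\Gap(\hat x)\le-\theta2^{k-2}LE_{k-1}+(1-\theta)2^kL\Delta_{N_k}=0 .
\]
Also $\Viol(\hat x)\le L_g\sqrt{\bar E}+\frac{\ell_g}2\bar E$, where
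$\bar E=\theta E_{k-1}+(1-\theta)E_k\le6\Delta_{N_k}=\cO(D^2\ln^3T/T)$.
\end{proof}

\section{Lower Complexity Bound for the Velocity Oracle}\label{sec:lower}

The adversary fixes a skew affine operator and a point $u$ with a hidden component. It answers each query with a velocity that is compatible with $u\in\cC$ and orthogonal to the hidden component. After the run, it builds convex constraints that produce exactly these answers.

\subsection{The operator}

Let $(e_j)_{j\in\Z}$ be the standard basis of the real space $\ell^2(\Z)$. Let $\Pi_t$ project onto the coordinates $j\le t$. Identify $e_j$ with the function $e^{-ij\theta}$ on $(-\pi,\pi)$, and let $A$ be multiplication by $iL\sgn\theta$. This multiple of the discrete Hilbert transform is real and skew, and $\|A\|=L$. For an integer $N\ge3$ and $\rho>0$, put
\begin{equation}\label{eq:z}
z=\rho\,(e_1+\dots+e_{T+N}),\qquad \epsilon=\frac e{2\pi}L\rho^2\ln\frac N2 .
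\end{equation}

\begin{lemma}[Residual bound]\label{lem:residual}
Let $1\le t\le T$, and let $y\in\ell^2(\Z)$ be supported on $\{j<t\}$. Then
\[
\|\Pi_t(\mu+A)(z-y)\|^2\ge4\mu\epsilon\qquad\forall\mu>0 .
\]
\end{lemma}

\begin{proof}
Write $\mu+iL=Me^{i\pi\beta}$ with $M>0$ and $0<\beta<\frac12$. The function
\[
W(\zeta)=\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^\beta=\exp\Bigl(2\beta\sum_{j\text{ odd}}\frac{\zeta^j}j\Bigr)=\sum_{k\ge0}c_k\zeta^k
\]
lies in the Hardy space $H^2$, with $c_0=1$ and $c_k\ge0$. Its argument at $\zeta=e^{i\theta}$ is $\frac{\pi\beta}2\sgn\theta$. So $(\mu-iL\sgn\theta)W=M\overline W$ on the circle. For $x=\sum_kc_ke_{t-k}$, this says that
\[
(\mu-A)x=M\sum_{k\ge0}c_ke_{t+k}.
\]
Pairing with $x$ gives $\mu\|x\|^2=M$. Pairing with $z-y$ gives $\ip x{(\mu+A)(z-y)}\ge M\rho S$, where $S=\sum_{k\le N}c_k$. Since $\Pi_tx=x$, Cauchy--Schwarz yields
\[
\|\Pi_t(\mu+A)(z-y)\|^2\ge\mu M\rho^2S^2 .
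\]

Let $\lambda=(N-1)/(N+1)$, so that $W(\lambda)=N^\beta$. The probability distribution $(c_k\lambda^kN^{-\beta})_{k\ge0}$ has mean $2\beta\lambda/(1-\lambda^2)\le\beta N/2$. Markov's inequality gives $S\ge(1-\beta/2)N^\beta\ge(N/2)^\beta$. Finally, $M\ge L/(\pi\beta)$ and $(N/2)^{2\beta}\ge2e\beta\ln(N/2)$. Hence $M\rho^2S^2\ge4\epsilon$.
\end{proof}

We apply the lemma through a bisector. Suppose that $r\ne0$ and that $\|\mu r+\varphi\|^2\ge4\mu\epsilon$ for all $\mu>0$. Letting $\mu\to0$ shows that $\varphi\ne0$. Take $\mu=\|\varphi\|/\|r\|$ and define $\mathsf B(r,\varphi)=(\mu r+\varphi)/2$. Then $\mathsf B=\mathsf B(r,\varphi)$ satisfies
\begin{equation}\label{eq:bisector}
\ip{\mathsf B}{\mathsf B-\varphi}=0,\qquad
\ip{\mathsf B}r=\frac{\|\mathsf B\|^2}\mu\ge\epsilon,\qquad
\|\mathsf B\|\le\|\varphi\| .
\end{equation}

\subsection{The constraints}

Consider a transcript $(y_t,\alpha_t,v_t)_{t\in[T]}$ in $\R^d$ in which $v_t=v(y_t)\ne0$ depends only on the query point. Let $K$ be convex. We say that $K$ \emph{traps} a nonempty set $S$ of query points outside $K$ if, for each $y\in S$, there is $\tau>0$ with $y-\tau v(y)\in\conv(S\cup K)$.

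\begin{lemma}[Realization of a transcript]\label{lem:realize}
Let $F:\R^d\to\R^d$, and let $u$ lie outside the span of all $y_t$ and $v_t$. Put $h_0(x)=\sqrt{D^2+\|x\|^2}-\sqrt2D$. Suppose that affine functions $h_1,\dots,h_T$ and sets $K_0,\dots,K_T$ satisfy the following conditions.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For $t\ge1$: $\nabla h_t=-F(y_t)-v_t$, $h_t(y_t)\ge0$, and $\alpha_th_t(y_t)+\ip{\nabla h_t}{v_t}=0$.
\item Each $K_t$ is the convex hull of a possibly empty subset of $\{0,y_1,\dots,y_T\}$ and traps no set. For $t\ge1$ it contains $y_t$.
\item If $y_j\in K_t$ and $h_t(y_j)\ge0$, then $\alpha_jh_t(y_j)+\ip{\nabla h_t(y_j)}{v_j}\le0$.
\end{enumerate}
Then there are $c>0$ and convex $C^2$ constraints $g_0,\dots,g_T$ for which $v_{\alpha_t}(y_t)=v_t$ for all $t\in[T]$. Each $g_t$ is $L_g$-Lipschitz with $\ell_g$-Lipschitz gradient, and $\nabla^2g_0\succ0$. Moreover $g_t\ge ch_t$, with equality on $K_t\cup\{u\}$.
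\end{lemma}

\begin{proof}
Fix a convex $C^2$ function $\psi$ on $\R$ with bounded first and second derivatives, such that $\psi(x)=0$ for $x\le0$ and $\psi(x)=x^3$ on $[0,1]$. A \emph{ridge} is a positive multiple of $\psi$ composed with an affine function. Call a function $h$ \emph{slack} at a query point $y$ if $\alpha_jh(y)+\ip{\nabla h(y)}{v(y)}<0$ for every $j$ with $y_j=y$.

Fix $t$, and let $S$ be a set of query points outside $K_t$. We show by induction on $|S|$ that $h_t$ can be made slack on $S$ by adding finitely many ridges that vanish on $K_t\cup\{u\}$. For $S=\emptyset$ there is nothing to prove.

Otherwise, let $S'$ consist of the points of $S$ that are extreme in $\conv(S\cup K_t)$. Then $\conv(S'\cup K_t)=\conv(S\cup K_t)$, and so $S'\ne\emptyset$. Since $S'$ is not trapped, some $y\in S'$ has $y-\tau v(y)\notin\conv(S\cup K_t)$ for all $\tau>0$. Let $X$ consist of $S\setminus\{y\}$ and the points that generate $K_t$. By the choice of $y$, no nontrivial nonnegative combination of $v(y)$ and the vectors $x-y$, $x\in X$, is zero. Gordan's theorem gives a vector $n$ with
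\[
\ip n{v(y)}<0,\qquad \ip n{x-y}<0\quad\forall x\in X .
\]
Subtract from $n$ a large multiple of the component of $u$ orthogonal to the transcript. This keeps these inequalities and ensures $\ip n{u-y}<0$.

For small $\theta>0$, the ridge $\psi(\ip n{x-y}+\theta)$ vanishes near $\conv X$ and near $u$. It is slack at $y$, because $\alpha_j\theta^3+3\theta^2\ip n{v(y)}<0$. Apply the induction hypothesis to $S\setminus\{y\}$, and then add a large multiple of this ridge. This completes the induction.

Now take $S$ to be all query points outside $K_t$, and let $m_t\ge0$ be the resulting sum of ridges. Put $g_t=c(h_t+m_t)$, with $c$ small enough to meet the bounds $L_g$ and $\ell_g$. Both $m_t$ and $\nabla m_t$ vanish on $K_t$. So (iii) and slackness give $v_j\in\mathcal V_{\alpha_j}(y_j)$ for all $j$. By (i), the constraint $g_j$ enters this polytope, its inequality is tight at $v_j$, and $-F(y_j)-v_j=\nabla g_j(y_j)/c$. These are the optimality conditions for $v_{\alpha_j}(y_j)=v_j$.
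\end{proof}

Since $g_0\ge ch_0$, the resulting feasible set lies in $B(0,D)$.

\subsection{The matching bound}

\begin{theorem}[Lower bound for all velocity methods]\label{thm:lower}
Let $T\ge2$, $d\ge2T+2$ and $N=\lceil T/\ln T\rceil$. For every velocity method there is an instance, with affine $F$ and $T+1$ constraints, on which
\[
\Gap(\hat x)\ge\frac e{2\pi}\,\frac{LD^2\ln(N/2)}{T+N+2}=\Bigl(\frac e{2\pi}-o(1)\Bigr)\frac{LD^2\ln T}T .
\]
The origin need not be feasible in this instance.
\end{theorem}

\begin{proof}
Enlarge $\ell^2(\Z)$ to a Hilbert space $\cH$ by adding orthonormal vectors $f_1,\dots,f_T,w$, on which $A$ is zero. Let $\cH_t$ be the closed span of the $e_j$ and $f_j$ with $j\le t$. Take $\rho^2=D^2/(T+N+2)$ in \eqref{eq:z}, and define
\[
u=z+\frac\rho{\sqrt T}\sum_{j=1}^Tf_j+\rho w,\qquad F(x)=A(x-u)-\frac\epsilon\rho\,w .
\]
Then $\|u\|=D$. By skewness,
\begin{equation}\label{eq:level}
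\ip{F(y)}{y-u}=\ip{F(u)}{y-u}=\epsilon\qquad\forall y\perp w .
\end{equation}

\paragraph{Embedding.} We build a linear isometry $\iota:\R^d\to\cH$ during the run. At each stage it is defined on the span of the queries and answers so far. When $y_t$ arrives, extend $\iota$ to it with range in $\cH_{t-1}$. This is possible because $\cH_0$ is infinite-dimensional. The answer is chosen in $\cH_t$, and we extend $\iota$ so that its range contains the answer. At the end, map $\hat x$ into $\cH_T$, add $u$ to the range, and extend $\iota$ to all of $\R^d$. Before the last extension, at most $2T+2$ dimensions are used.

The operator of the instance is $\iota^*F\iota$, which is affine, monotone and $L$-Lipschitz. The embedding preserves the inner products in \eqref{eq:level} and \eqref{eq:answers}, so we omit it from the notation.

\paragraph{Answers.} Each answer is either fresh or repeated. A fresh answer $v_k$ creates the ray $\mathcal R_k=\{y_k-\tau v_k\mid\tau\ge0\}$. If $y_t$ lies on an existing ray $\mathcal R_k$, we repeat $v_t=v_k$. Otherwise let $P$ be $\Pi_t$ plus the projection onto $f_t$, and give the fresh answer
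\[
v_t=\mathsf B\bigl(P(u-y_t),\,-PF(y_t)\bigr).
\]
Lemma~\ref{lem:residual} shows that this is well defined. It satisfies $\ip{f_t}{v_t}>0$. All answers obey
\begin{equation}\label{eq:answers}
\ip{v_t}{v_t+F(y_t)}=0,\qquad \ip{v_t}{u-y_t}\ge\epsilon .
\end{equation}
For a fresh answer this is \eqref{eq:bisector}. Along a ray, the first quantity is constant by skewness and the second increases.

The coordinate $\ip{f_k}\cdot$ vanishes at $y_k$ and on all earlier rays, and it is negative on the rest of $\mathcal R_k$. Since $y_k$ lies on no earlier ray, the rays are disjoint.

\paragraph{No trapping.} Let $Y_j$ be the set of query points on $\mathcal R_j$, and let $Y_0=\emptyset$. We show by induction on $j$ that $\conv Y_j$ traps no set. Suppose that it traps $S$. For $y\in S$, choose $y^-=y-\tau v(y)\in\conv(S\cup Y_j)$ with $\tau>0$. Let $k\ne j$ be the largest index for which $\mathcal R_k$ meets $S$. Let $y_*\in S\cap\mathcal R_k$ have the smallest $f_k$-coordinate. Then
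\begin{equation}\label{eq:behind}
\ip{f_k}{y_*^-}<\ip{f_k}y\le0\qquad\forall y\in S .
\end{equation}
If $j<k$, the $f_k$-coordinate vanishes on $Y_j$, and \eqref{eq:behind} is impossible. So $j>k$.

The $f_j$-coordinate now vanishes on $S$ and at every $y^-$, and it is negative on $Y_j\setminus\{y_j\}$. Hence every $y^-$ lies in $\conv(S\cup\{y_j\})$. Then \eqref{eq:behind} forces $\ip{f_k}{y_j}<0$.

For $y\in S\setminus Y_k$ we have $\ip{f_k}{y^-}=0$. So $y_j$ has weight zero in $y^-$, and $y^-\in\conv S$. If $S\setminus Y_k$ were nonempty, $\conv Y_k$ would trap it, contrary to the induction hypothesis. Thus $S\subseteq\mathcal R_k$.

By \eqref{eq:behind}, $y_j$ has positive weight in $y_*^-\in\mathcal R_k$. Therefore $y_j$ lies on the line that contains $\mathcal R_k$. Its $f_k$-coordinate is negative, so $y_j\in\mathcal R_k$. This contradicts the disjointness of the rays.

\paragraph{The instance.} Put $h_t(x)=-\ip{F(y_t)+v_t}{x-y_t}$. Let $K_0=\emptyset$, and let $K_t=\conv Y_j$ when $y_t\in\mathcal R_j$. We have just proved condition (ii) of Lemma~\ref{lem:realize}. By \eqref{eq:answers}, $h_t$ vanishes on the ray that contains $y_t$, which gives (i) and (iii). The point $u$ lies outside the span of the transcript because of its $w$-component. So the lemma yields constraints that reproduce every answer, whatever $\alpha_t$ the method chose.

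By \eqref{eq:level} and \eqref{eq:answers}, $h_t(u)=\epsilon-\ip{v_t}{u-y_t}\le0$. Also $h_0(u)=0$. Hence $u\in\cC$, and $\Gap(\hat x)\ge\ip{F(u)}{\hat x-u}=\epsilon$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and \ref{thm:lower} determine the minimax gap up to a factor $1+o(1)$. The logarithm is caused by the oracle. A method that reads $F$ itself gets gap $\cO(LD^2/T)$ by running mirror-prox \cite{Nemirovski} on $B(0,D)$. The hard constraints may be very badly scaled, which Assumption~\ref{ass:g} permits.
\end{remark}

\section{Feasible Starting Points: Gap and Feasibility Lower Bounds}\label{sec:start}

The algorithms of \cite{Zhang,Yao} are stated for a feasible starting point. We now require $0\in\cC$.

\begin{definition}
A velocity method is \emph{forward} if, whatever answers it receives, each query is a nonnegative linear combination of the earlier answers. The coefficients may be chosen adaptively.
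\end{definition}

Algorithm~\ref{alg:main} is forward. So are CGM and the deterministic algorithms of \cite{Yao}, with their radial safeguard, when they start at the origin.

Suppose that a forward method receives answers of the following kind, where the $f_t$ are orthonormal. At a new query point $y_t$, the answer has a positive $f_t$-coordinate and no other $f$-coordinate. At a repeated point, the answer is repeated. Then all queries have nonnegative $f$-coordinates, while each point $y-\tau v(y)$ with $\tau>0$ has a negative one. So the sets
\begin{equation}\label{eq:segments}
K_0=\{0\},\qquad K_t=\conv\{0,y_t\}
\end{equation}
trap no set, and condition (ii) of Lemma~\ref{lem:realize} holds.

\begin{theorem}[Forward methods with a feasible start]\label{thm:forward}
Let $T\ge3$, $d\ge2T+2$ and $R\ge D$. For every forward method there is an instance with $0\in\cC$ and $\|F(0)\|\le2LD$ on which either some query or the output leaves $B(0,R)$, or
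\[
\Gap(\hat x)\ge c_*\Bigl(\frac DR\Bigr)^4\frac{LD^2\ln T}T .
\]
Here $c_*>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Add to $\cH$ one more orthonormal vector $q$, with $Aq=0$, and include it in every $\cH_t$. We use the embedding from the proof of Theorem~\ref{thm:lower}. In \eqref{eq:z}, take $N=T$ and choose $\rho$ so that $\|z\|=D^2/(32R)$. Put $\theta=D^2/(48R^2)$, $\delta=\theta\epsilon/(2TR)$ and $u=z+\frac D2(q+w)$. Define
\[
F(x)=A(x-u)+L\bigl(\ip w{x-u}q-\ip q{x-u}w\bigr)-\frac{2\theta\epsilon}Dw-\delta\sum_jf_j .
\]
The linear part is skew and has norm $L$. Since $\epsilon\le L\|z\|^2\le LD^2/1024$, we have $\|u\|\le D$ and $\|F(0)\|\le2LD$. Moreover,
\begin{equation}\label{eq:level2}
\ip{F(y)}{y-u}=\ip{F(u)}{y-u}=\theta\epsilon-\delta\sum_j\ip{f_j}y\qquad\forall y\perp w .
\end{equation}

If a query leaves $B(0,R)$, we stop and realize the answers given so far. At a repeated point we repeat the answer. Otherwise let $y=y_t$, and let $y'$ be its component in $\ell^2(\Z)$. Let $P$ be $\Pi_t$ plus the projection onto $q$, and put
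\[
\varphi=-PF(y)=\Pi_tA(z-y')+\tfrac{LD}2q,\qquad\text{so that}\quad\|\varphi\|\le3LR .
\]
We choose an answer $v$ of the kind described above such that
\begin{equation}\label{eq:answers2}
\ip v{v+F(y)}=0,\qquad \ip v{u-y}\ge\theta\epsilon,\qquad \ip{F(y)+v}y<0\ \text{ if }y\ne0 .
\end{equation}

\textit{Case 1: $\ip qy\le D/4$.} Take $v=\varphi+\delta f_t$. This is an orthogonal projection of $-F(y)$, which gives the first condition. By skewness,
\[
\ip v{u-y}\ge\frac{LD^2}8+\ip{A(z-y')}{\Pi_tz-z}\ge\frac{LD^2}8-2LR\|z\|=\frac{LD^2}{16}\ge\theta\epsilon .
\]
Finally, $\ip{F(y)+v}y=-\delta\sum_{j<t}\ip{f_j}y$. This is negative for a nonzero forward query.

\textit{Case 2: $\ip qy>D/4$.} Let $\mathsf B=\mathsf B(P(u-y),\varphi)$, which is well defined by Lemma~\ref{lem:residual}. Take $v=\theta\mathsf B+\chi f_t$, where $\chi>0$ solves $\chi^2-\delta\chi=\theta(1-\theta)\|\mathsf B\|^2$. The first two conditions follow from \eqref{eq:bisector}. For the third,
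\[
-\ip{F(y)+v}y\ge\ip\varphi y-\theta\|\varphi\|R\ge\frac{LD^2}8-LR\|z\|-3\theta LR^2=\frac{LD^2}{32}.
\]

Now put $h_t(x)=-\ip{F(y_t)+v_t}{x-y_t}$ and use the sets \eqref{eq:segments}. By \eqref{eq:answers2}, condition (i) of Lemma~\ref{lem:realize} holds. Also $h_t<0$ on $K_t\setminus\{y_t\}$ and $h_0(0)<0$, which gives (iii). The resulting instance has $0\in\cC$. By \eqref{eq:level2} and \eqref{eq:answers2}, $h_t(u)\le0$, so $u\in\cC$. If $\|\hat x\|\le R$, then \eqref{eq:level2} gives $\Gap(\hat x)\ge\theta\epsilon/2$. Since $\rho^2=\|z\|^2/(2T)$, this is the stated bound.
\end{proof}

\begin{remark}
In this instance $\|v_t\|\le\|F(y_t)\|\le L\|y_t\|+2LD$. Consider the primal extragradient method of \cite{Yao} with stepsize at most $1/(4L)$ and safeguard radius $R_0>2D$. It stays in $B(0,2R_0)$, so the gap bound applies to it with $R=2R_0$.
\end{remark}

We turn to the feasibility of that method. While its safeguard is inactive, it reads
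\begin{equation}\label{eq:eg}
x_0=0,\quad x_{k+1/2}=x_k+\eta v_\alpha(x_k),\quad x_{k+1}=x_k+\eta v_\alpha(x_{k+1/2}),\quad
\bar x_T=\frac1T\sum_{k=0}^{T-1}x_{k+1/2}.
\end{equation}
The parameters in \cite{Yao} satisfy $\alpha\eta\le\frac14$.

\begin{theorem}[Infeasibility of the averaged iterate]\label{thm:floor}
Let $\alpha,\eta,\Lambda>0$ satisfy $\alpha\eta\le\frac14$ and $\eta\Lambda\le D$. For every $T\ge2$ there is an instance, with $0\in\cC$ and a constant operator of norm $\Lambda$, on which \eqref{eq:eg} stays in $B(0,2D)$ and
\[
\Viol(\bar x_T)\ge\frac{L_g\eta\Lambda}{80}.
\]
\end{theorem}

\begin{proof}
Take orthonormal vectors $q,f_1,\dots,f_{2T},u$ and let $F\equiv-\Lambda q$. Put $H=\eta\Lambda$ and $\beta=100\alpha/101$. Call $\ip qy$ the \emph{height} of $y$. Iteration $k$ is \emph{low} if $x_k$ has height below $H/100$, and \emph{high} otherwise. The $t$th answer has the form $v_t=\nu_tq+\chi_tf_t$ with $\chi_t>0$.

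In a low iteration, take $\nu_t=\vartheta\Lambda$ at $x_k$ and $\nu_t=(1-\vartheta)\Lambda$ at $x_{k+1/2}$. At both points take $\chi_t=\Lambda\sqrt{\vartheta(1-\vartheta)}$. Here $\vartheta\in(0,0.19]$ is so small that $x_{k+1/2}$ also has height below $H/100$. In a high iteration, take $\nu_t=-\beta\ip q{y_t}$ at both queries, with $\chi_t$ small. Every query after the first then has height in $(0,1.01H]$. The $\chi_t$ can be made arbitrarily small, so all iterates stay in $B(0,2D)$.

\paragraph{The instance.} Put
\[
h_t(x)=\ip{v_t}{v_t+F}/\alpha-\ip{F+v_t}{x-y_t}.
\]
The first term is zero in low iterations and positive in high ones. So condition (i) of Lemma~\ref{lem:realize} holds. We have $h_1(0)=0$. For $t\ge2$, the value $h_t(0)$ equals $-(\Lambda-\nu_t)\ip q{y_t}$ in a low iteration and $\chi_t^2/\alpha-(\Lambda-\nu_t)\ip q{y_t}/101$ in a high one. Both are negative for small $\chi_t$.

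For $t\ge2$, the last nonzero $f$-coordinate of $y_t$ has index $t-1$. So $\conv\{0,y_t\}$ contains no query other than $0$ and $y_t$. Thus the lemma applies with the sets \eqref{eq:segments}, and it gives constraints with $0\in\cC$.

Add the constraint $g(x)=L_g(\ip qx-H/100)$, which holds at the origin. It is inactive in low iterations. In high iterations its velocity inequality holds, because $\beta\ip q{y_t}\ge\alpha(\ip q{y_t}-H/100)$ for heights up to $1.01H$. So the answers do not change.

\paragraph{The average.} A low iteration is followed by a high one that starts at height at least $0.81H$. Hence at least $T/3$ iterations are high. Along a maximal block of high iterations, the heights of the $x_k$ form a geometric progression. Its first term is at least $0.81H$ and its last is at least $0.01H$. By the arithmetic--geometric mean inequality, its mean is at least $0.09H$. In a high iteration, $x_{k+1/2}$ has at least $3/4$ of the height of $x_k$. Therefore $\ip q{\bar x_T}\ge0.0225H$, and $g(\bar x_T)\ge L_gH/80$.
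\end{proof}

\begin{remark}
Shrinking $\eta$ does not remove the difficulty. For $\cC=B(0,D)$, described by $h_0$ suitably scaled, and a constant operator of norm $\Lambda\le D/(2\eta T)$, the iterates stay in $B(0,D/2)$. Then $\Gap(\bar x_T)\ge\Lambda D/2$. So over constant operators of norm at most $L_F$, the worst-case gap is at least $\min\{D^2/(4\eta T),L_FD/2\}$. By Theorem~\ref{thm:floor}, the worst-case violation is at least $L_g\min\{\eta L_F,D\}/80$. No choice with $\alpha\eta\le\frac14$ makes both $o(T^{-1/2})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz monotone operators, with no constraint qualification and a possibly infeasible start, deterministic velocity methods have minimax gap $(\frac e{2\pi}+o(1))LD^2\ln T/T$. This gap is compatible with vanishing violation. A worst-case violation that does not vanish is a real feature of the constant-stepsize primal extragradient method, but the oracle does not force it.

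We leave four questions open. Does the logarithm persist for a feasible start and arbitrary velocity methods? Does it persist for randomized methods? What is the rate for a fixed number of constraints, or under uniform LICQ? Can a velocity method make the gap and the violation $\widetilde{\cO}(1/T)$ at the same time?

\end{document}
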